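# Censored Risk Minimization: Talagrand's Inequality for Kaplan–Meier Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When the label of an example is a waiting time, observation often ends before the label is revealed. The standard remedy is to reweight the empirical risk by the Kaplan–Meier estimator. The weights depend on the whole sample, so the usual tools of learning theory do not apply. Goldberg (2019) asked whether this risk satisfies Talagrand's inequality, and whether his Hoeffding and Bernstein bounds for it can be sharpened. We answer both questions. We prove Talagrand's inequality for every bounded class, with the exact asymptotic variance and the optimal constant in the Gaussian term. Its other terms depend on censoring only through $n\gamma$, where $n$ is the sample size and $\gamma$ is the smallest probability that a label is revealed. The probability of surviving to the end of follow-up, which was thought to be necessary, does not appear. As a consequence, Rademacher bounds and fast rates hold as if the learner had $n\gamma$ complete examples. The analysis builds on the regret decomposition of cascading bandits.

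## 1. Introduction

*Right censoring* is a common form of partial feedback. Each example has a time $T$, such as the time to a relapse or the position of the first click in a list. The example is followed until an independent time $C$, and $T$ is *observed* only if $T\le C$. Large values of $T$ are therefore underrepresented. The estimator of Kaplan and Meier (1958) corrects this bias by passing the weight of each censored example to the examples that outlast it. Many learning algorithms minimize the resulting weighted risk.

For complete data, the analysis of risk minimization rests on the inequality of Talagrand (1996). It controls the largest deviation of the empirical risk over a class in terms of the variance, and it is the source of fast rates. Goldberg (2019) proved Hoeffding and Bernstein inequalities for the weighted risk, and posed Talagrand's inequality as an open problem. His bounds grow polynomially in $1/(s\gamma)$, where $s$ and $\gamma$ are the probabilities that $T$ and $C$ reach the end of follow-up. He asked for sharper bounds, and suggested that a factor of $1/(s\gamma)$ is necessary in the second-order term.

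A similar difficulty arises in *cascading bandits* (Kveton et al., 2015), where the last items of a list are rarely examined. The regret bounds in that problem do not pay for this, because the error at each position is multiplied by the probability that the position is examined. We apply the same cancellation to censored data and eliminate $s$.

The paper has four results. First, we show that the weighted risk is close to an average of independent terms, uniformly over an arbitrary bounded class. Second, we derive Talagrand's inequality. Third, we prove a Bernstein inequality whose second-order term is $x/(n\gamma)$ at confidence level $e^{-x}$, and show that this order is optimal. Finally, we obtain Rademacher bounds and fast rates with effective sample size $n\gamma$.

Section 2 recalls the tools that we build on, and Section 3 defines the problem. Section 4 contains the inequalities and the lower bound, and Section 5 applies them to learning. Sections 6 and 7 cover earlier work and open questions. The longer proofs are in the appendices.

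## 2. Background

We write $a\lesssim b$ if $a\le\kappa b$ for an absolute constant $\kappa$, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable.

Let $O_1,\dots,O_n$ be i.i.d. Take a countable class of centered functions $h$ with $|h|\le b$ and variance at most $v$, and let $W=\sup_h|n^{-1}\sum_i h(O_i)|$. *Talagrand's inequality*, with the constants of Bousquet (2002) and Klein and Rio (2005), says that with probability at least $1-2e^{-x}$:

$$|W-\mathbb EW|\le\sqrt{2x(v+2b\,\mathbb EW)/n}+bx/n. \tag{1}$$

Integrating the tail gives, for all $q\ge1$:

$$\|W\|_q\lesssim \mathbb EW+\sqrt{vq/n}+bq/n. \tag{2}$$

In the *cascade model*, a user scans a list and stops at the first attractive item. The probability of no click is a product over positions. Kveton et al. (2015, Lemma 1) compare two such products by exchanging one factor at a time:

$$\prod_k a_k-\prod_k b_k=\sum_k\Big(\prod_{i<k}a_i\Big)(a_k-b_k)\Big(\prod_{j>k}b_j\Big).$$

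They then identify the prefix $\prod_{i<k}a_i$ with the probability that position $k$ is observed. A position that is hard to learn thus has a proportionally small effect. A survival time is a cascade whose positions are instants, and censoring is a user who abandons the list.

## 3. Learning from Censored Data

### 3.1 Setting

An *example* is a pair $Z=(X,T)$ with law $P$, where $X$ lies in any measurable space and $T\in[0,\infty)$. The *censoring time* is $C\in[0,\infty]$. Let $(Z_i,C_i)_{i=1}^n$ be i.i.d. copies. The learner observes

$$U_i=\min\{T_i,C_i\},\qquad \delta_i=\mathbb 1\{T_i\le C_i\},$$

and sees $X_i$ at least when $\delta_i=1$. Let $S(t)=\Pr(T>t)$ and $G(t)=\Pr(C\ge t)$.

**Assumption 1.** *The time $C$ is independent of $Z$, and $G(T)\ge\gamma>0$ almost surely.*

This is our only assumption on the distributions, and it is implied by those of Goldberg (2019). Throughout, $\mathcal F$ is a countable class of measurable functions of $Z$ with $|f|\le1$. The symbol $Pf$ denotes integration over a fresh example with the sample held fixed. Inside $P$, functions of time are evaluated at $T$.

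### 3.2 Estimator

Let $Y(t)=|\{i:U_i\ge t\}|$ be the number of examples *at risk* at time $t$. The Kaplan–Meier estimator and the *weighted risk* are:

$$\hat S(t)=\prod_{u\le t}\Big(1-\frac{|\{i:U_i=u,\ \delta_i=1\}|}{Y(u)}\Big),\qquad \hat Pf=\sum_{i=1}^n\frac{\delta_i\hat S(U_i-)}{Y(U_i)}f(Z_i), \tag{3}$$

where the product is over distinct observed times. The estimator $\hat Pf$ is also known as inverse probability of censoring weighting. We study its *uniform deviation*:

$$\Delta=\sup_{f\in\mathcal F}|\hat Pf-Pf|.$$

Let $m_f(t)=\mathbb E[f(Z)\mid T>t]$. The *influence function* of $\hat Pf$ is:

$$\varphi_f=\frac{\delta f(Z)+(1-\delta)m_f(U)}{G(U)}-Pf-\int_{[0,U)}m_f\,d(1/G), \tag{4}$$

where $d(1/G)$ gives mass $1/G(u)-1$ to $[0,u)$. Let $P_n\varphi_f$ be its average over the sample, and define:

$$\sigma_f^2=\mathbb E\varphi_f^2,\qquad \sigma=\sup_{f\in\mathcal F}\sigma_f,\qquad \mathcal E=\mathbb E\sup_{f\in\mathcal F}|P_n\varphi_f|.$$

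The quantity $\sigma_f^2$ is the asymptotic variance of $\sqrt n(\hat Pf-Pf)$ (Stute, 1996).

### 3.3 Ties

Our results allow atoms, but the proofs may assume that there are none. Let $F_T$ and $F_C$ be the distribution functions of $T$ and $C$. Draw $V_T$ uniformly from $[F_T(T-),F_T(T)]$ and, independently, $V_C$ uniformly from $[F_C(C-),F_C(C)]$. Set:

$$T'=V_T+F_C(T-),\qquad C'=V_C+F_T(C),$$

and treat $Z$ as the covariate of $T'$. The new times are strictly increasing functions of independent uniform variables, so they are independent and atomless. Almost surely, they preserve all strict inequalities between the original times, and they put $T$ before $C$ at a tie. Hence $\delta$ and $G(T)$ are unchanged.

The weights in (3) are also unchanged, because $\hat S(t-)/Y(t)$ is constant along a run of uncensored observations. Finally, an atom $c$ of $C$ becomes an interval on which $m_f$ equals $m_f(c)$ and $1/G$ rises from $1/G(c)$ to $1/G(c+)$. For an example censored inside this interval, the first term of (4) and the integral over the interval combine to $m_f(c)/G(c)$. So $\varphi_f$ is unchanged.

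In all proofs of upper bounds, $S$ and $G$ are therefore continuous, and $S(0)=G(0)=1$.

## 4. Analysis

We first write the error as an integral against an average of independent martingales (Section 4.1). The integrand is a single scalar process that does not depend on $f$. The upper bounds follow by showing that it can be replaced by one (Section 4.2). Section 4.3 gives a lower bound, and Section 4.4 compares the results with earlier ones.

### 4.1 Error Decomposition

Let $H=SG$ be the probability of being at risk, and let $M=Y/(nH)$. Put $f^\circ(Z)=f(Z)-m_f(T)$, and define:

$$L_i^f(t)=\frac{\delta_i\mathbb 1\{U_i\le t\}f^\circ(Z_i)}{G(U_i)}+\int_0^{t\wedge U_i}\frac{dm_f}{G},\qquad L^f=\frac1n\sum_{i=1}^nL_i^f.$$

All martingales refer to the filtration of the events observed up to time $t$, where $X_i$ is revealed at time $U_i$ if $\delta_i=1$. Differentiating $S(t)m_f(t)=P(f\mathbb 1\{T>t\})$ gives, for bounded $g$ and $S(t)>0$:

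$$\int_0^t gS\,dm_f=-P\big(gf^\circ\mathbb 1\{T\le t\}\big). \tag{5}$$

**Lemma 1.** *Each $L_i^f$ is a martingale bounded by $2/\gamma$, and $L^f(\infty)=P_n\varphi_f$. For bounded predictable $g$, the predictable variation of $\int_0^tg\,dL^f$ is:*

$$n^{-1}P\big(g^2M(f^\circ)^2\mathbb 1\{T\le t\}/G\big). \tag{6}$$

*Moreover, $\sigma_f^2=P((f^\circ)^2/G)\le \mathrm{Var}(f(Z))/\gamma$.*

*Proof.* By independence, an example at risk yields an uncensored outcome $z$ with time $t$ at rate $P(dz)/S(t)$. By (5), the integral in $L_i^f$ is therefore minus the compensator of its jump. This gives the martingale property and (6). Integration by parts gives:

$$\int_0^u \frac{dm_f}{G}=\frac{m_f(u)}{G(u)}-Pf-\int_0^um_f\,d(1/G),$$

which yields the terminal value and the bound. Since $\mathbb EM(t)=1$, (6) gives the formula for $\sigma_f^2$. When $G\equiv1$, this formula reads $P(f^\circ)^2=\mathrm{Var}(f(Z))$, and the last inequality follows. ∎

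We now exchange the true distribution for the estimated one, an instant at a time.

**Theorem 1.** *Whenever $Y(t)>0$:*

$$\hat P(f\mathbb 1\{T\le t\})+\hat S(t)m_f(t)-Pf=\int_0^t\rho\,dL^f,$$

*where:*

$$\rho(t)=\frac{nG(t)\hat S(t-)}{Y(t)}=G(t)\prod_{i:\ \delta_i=0,\ U_i<t}\frac{Y(U_i)}{Y(U_i)-1}. \tag{7}$$

*Proof.* Both sides vanish at $t=0$. Between uncensored observations, both change by $\hat S\,dm_f$. At an uncensored time $U_i$, both jump by $f^\circ(Z_i)\hat S(U_i-)/Y(U_i)$. For the second form of $\rho$, write $Y(t)/n=\prod_{U_i<t}(1-1/Y(U_i))$. The uncensored factors multiply to $\hat S(t-)$ and cancel. ∎

Equation (7) is the cascade cancellation. The prefix $\hat S$ multiplies the local error, the count $Y$ divides it, and only the censoring factors remain. We set $\rho(t)=0$ when $Y(t)=0$.

The first-order approximation of $\rho-1$ is $K=n^{-1}\sum_iK_i$, where:

$$K_i(t)=\frac{(1-\delta_i)\mathbb 1\{U_i<t\}}{H(U_i)}-\Gamma(t\wedge U_i),\qquad \Gamma(t)=\int_0^t\frac{d\Lambda}{H},\qquad\Lambda=-\log G.$$

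The processes $M$ and $K_i$ are left-continuous versions of martingales. Direct integration gives:

$$\mathbb EK_i(t)^2=\Gamma(t)\le\frac1{H(t)},\qquad P\Gamma=\int_{\{S>0\}}\frac{d\Lambda}{G}\le\frac1\gamma. \tag{8}$$

### 4.2 Upper Bounds

In the next three theorems, $n\ge1$ and $x\ge1$ are arbitrary, and $\kappa$ is an absolute constant.

**Theorem 2 (Linearization).** *With probability at least $1-e^{-x}$:*

$$\sup_{f\in\mathcal F}\big|\hat Pf-Pf-P_n\varphi_f\big|\le\kappa\left(\sqrt{\frac{\mathcal Ex}{n\gamma}}+\frac{x}{n\gamma}\right).$$

*Proof.* The argument is given in Appendix A.1, and we outline it here. By Theorem 1, the task is to bound $\int(\rho-1)\,dL^f$. We cut time into layers on which $H$ halves. On late layers $\rho$ is inaccurate, but $L^f$ moves little. We then split $\rho-1$ into $K$ and a remainder. The remainder has small total variation, so integration by parts controls it. The term with $K$ is a degenerate quadratic statistic, which we decouple. A weighted Cauchy–Schwarz inequality sums the layers without a logarithmic loss. ∎

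**Theorem 3 (Talagrand's inequality).** *With probability at least $1-3e^{-x}$:*

$$|\Delta-\mathbb E\Delta|\le\sigma\sqrt{\frac{2x}{n}}+\kappa\left(\sqrt{\frac{x\,\mathbb E\Delta}{n\gamma}}+\frac{x}{n\gamma}\right).$$

*Proof.* Let $W=\sup_f|P_n\varphi_f|$. Theorem 2 bounds $|\Delta-W|$. Integrating its tail gives:

$$|\mathbb E\Delta-\mathcal E|\lesssim\sqrt{\mathcal E/(n\gamma)}+1/(n\gamma),$$

and hence $\mathcal E\lesssim\mathbb E\Delta+1/(n\gamma)$. Bound $|W-\mathcal E|$ by (1) with $v=\sigma^2$ and $b=2/\gamma$, and add the three bounds. ∎

For a single function, the terms with $\mathbb E\Delta$ are not needed.

**Theorem 4 (Bernstein's inequality).** *For any $f$ with $|f|\le1$, with probability at least $1-3e^{-x}$:*

$$|\hat Pf-Pf|\le\sigma_f\sqrt{\frac{2x}{n}}+\frac{\kappa x}{n\gamma}.$$

*Proof.* We show that the predictable variation of the martingale in Theorem 1 is close to $\sigma_f^2/n$, and apply Freedman's inequality. The details are in Appendix A.2. ∎

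### 4.3 Lower Bound

The factor $\sigma\sqrt2$ in the Gaussian term cannot be reduced, by the central limit theorem. The term $x/(n\gamma)$ is needed even when the variance vanishes.

**Theorem 5.** *Let $\gamma\le1/2$ and $2\le x\le n\gamma$. There exist distributions that satisfy Assumption 1, and a function $f$ with $\sigma_f=0$, such that $|\hat Pf-Pf|\ge x/(8n\gamma)$ with probability at least $e^{-x}/2$.*

*Proof.* Let $a=x/(2n\gamma)$. Take $T=3$ with probability $a$, and $T=1$ otherwise. Take $C=\infty$ with probability $\gamma$, and $C=2$ otherwise. Let $f\equiv1$, so that $\varphi_f=0$.

With probability $(1-\gamma a)^n\ge e^{-x}$, no example is observed at time $3$. On this event, $n(Pf-\hat Pf)$ is the number of censored examples. Conditionally, this number is binomial with mean:

$$\mu=\frac{na(1-\gamma)}{1-\gamma a}\ge\frac{x}{4\gamma}\ge1.$$

It is at least $\lfloor\mu\rfloor\ge\mu/2$ with probability at least $1/2$. ∎

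### 4.4 Discussion

Goldberg (2019) assumes that $T\le\tau$, and that both $s=\Pr(T\ge\tau)$ and $\gamma=G(\tau)$ are positive. The table compares the orders of his Theorems 6 and 7 with ours. Empirical quantities in his bounds are replaced by their limits, and the first row uses Corollary 1 below.

| | Goldberg (2019) | This paper |
|---|---|---|
| Uniform deviation, bracketing entropy $O(1/\epsilon)$ | $s^{-2}\gamma^{-2}\sqrt{x/n}$ | $\gamma^{-1/2}\sqrt{x/n}$ |
| Second-order term in Bernstein's inequality | $s^{-2}\gamma^{-3}\,x/n$ | $\gamma^{-1}x/n$ |
| Talagrand's inequality | open | any bounded class |

In particular, the factor $1/(s\gamma)$ is not necessary, and the correct factor is $1/\gamma$. Our bounds also hold when $s=0$, as it is for every continuous $T$.

Assumption 1 is needed only where the functions are nonzero. If all $f\in\mathcal F$ vanish for $T>\tau$, our results hold with $\gamma=G(\tau)$. Indeed, resetting every $C_i\ge\tau$ to $\infty$ does not change $\hat Pf$.

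## 5. Applications

We now state our bounds in terms of the usual complexity of the uncensored problem. Let $n_\gamma=\lfloor n\gamma\rfloor\ge1$. For independent random signs $\epsilon_i$, let:

$$\mathcal R_k(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\epsilon_if(Z_i)\Big|.$$

### 5.1 Rademacher Bounds

**Corollary 1.** *Let $v=\sup_fPf^2$ and $x\ge1$. With probability at least $1-e^{-x}$:*

$$\Delta\lesssim\mathcal R_{n_\gamma}(\mathcal F)+\sqrt{vx/n_\gamma}+x/n_\gamma.$$

*Proof.* By Theorem 2, (1), and $\sigma^2\le v/\gamma$, it suffices to bound $\mathcal E$. Since $m_f(t)/G(t)=P(f\mathbb 1\{T>t\})/H(t)$, equation (4) gives:

$$P_n\varphi_f=\Big(\frac1n\sum_i\frac{\delta_if(Z_i)}{G(T_i)}-Pf\Big)+P(Kf).$$

By the Cauchy–Schwarz inequality and (8), $\mathbb E\sup_f|P(Kf)|\le\sqrt{v/(n\gamma)}$.

For the first term, keep each uncensored example with probability $\gamma/G(T_i)$, and let $\zeta_i$ indicate that example $i$ is kept. Then $\zeta_i$ is Bernoulli with mean $\gamma$ and independent of $Z_i$, and $\mathbb E[\zeta_i/\gamma\mid Z_i,C_i]=\delta_i/G(T_i)$. Let $N=\sum_i\zeta_i$. By symmetrization and Jensen's inequality, the expected supremum of the first term is at most $2\,\mathbb E[N\mathcal R_N]/(n\gamma)$.

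The sequence $k\mathcal R_k$ is nondecreasing and subadditive, so $N\mathcal R_N\le(N+n_\gamma)\mathcal R_{n_\gamma}$. Hence $\mathcal E\le4\mathcal R_{n_\gamma}+\sqrt{v/(n\gamma)}$. ∎

For a class of VC dimension $d$, the minimizer of $\hat Pf$ thus has excess risk $O(\sqrt{(d+x)/(n\gamma)})$. No learner has a larger effective sample size in the worst case. If $T>0$, and $C$ equals $\infty$ with probability $\gamma$ and $0$ otherwise, then the data contain only a binomial number of labels, with mean $n\gamma$.

### 5.2 Fast Rates

**Corollary 2.** *Let the functions in $\mathcal F$ take values in $[0,1]$. Let $f^*$ minimize $Pf$ and let $\hat f$ minimize $\hat Pf$. Define $\mathcal F_u=\{f-f^*:P(f-f^*)\le u\}$. Suppose that for some $\beta\ge1$ and $u^*>0$:*

$$P(f-f^*)^2\le\beta P(f-f^*)\ \text{ for all } f,\qquad \mathcal R_{n_\gamma}(\mathcal F_u)\le\sqrt{uu^*}\ \text{ for all } u\ge u^*.$$

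*Then for $x\ge1$, with probability at least $1-e^{-x}$:*

$$P(\hat f-f^*)\lesssim u^*+\beta x/n_\gamma.$$

*Proof.* We use standard localization (Bartlett et al., 2005). Let $a=\lambda(u^*+\beta x/n_\gamma)$ with $\lambda\ge1$. For each $i\ge1$, apply Corollary 1 to $\mathcal F_{2^ia}$ with confidence parameter $x+i\le2^ix$. With probability at least $1-e^{-x}$, the uniform deviation over $\mathcal F_{2^ia}$ is $\lesssim 2^ia/\sqrt\lambda$ for all $i$. This is at most $2^{i-1}a$ for a large absolute constant $\lambda$. Since $\hat P(\hat f-f^*)\le0$, the excess risk of $\hat f$ lies in none of the intervals $(2^{i-1}a,2^ia]$. ∎

## 6. Related Work

Goldberg (2019) is the closest work and the source of our problem. He controls the weights by the Dvoretzky–Kiefer–Wolfowitz inequality of Bitouzé et al. (1999), which is still used for this purpose (Huang et al., 2026). That approach bounds the error of all weights by the error of the worst one, which introduces $s$. Cui and Papanicolaou (2026) prove variance-adaptive bounds on Kaplan–Meier survival estimates for use in bandits. Our bounds cover arbitrary classes of functions of the covariates and the time.

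Ausset et al. (2019) analyze risk minimization when censoring depends on the covariates. They estimate the weights by kernel smoothing, under smoothness assumptions. Their censoring model is more general than ours, and our results do not cover it.

The asymptotic theory of the weighted risk is well developed (Stute, 1996). Sánchez Sellero et al. (2005) give an asymptotic representation that is uniform over VC classes. Expansions of the Kaplan–Meier estimator into degenerate statistics appear in Major and Rejtő (1988) and Giné and Guillou (1999). Theorem 2 differs in that it holds for every sample size and every bounded class, with an absolute constant.

We took from Kveton et al. (2015) the idea of matching the prefix of a telescoped product with the probability of observation. The telescoping identity is known in survival analysis as the Duhamel equation (Gill and Johansen, 1990). The transform $f^\circ$ appears in Efron and Johnstone (1990), and Akritas (2000) used it in a martingale representation of Kaplan–Meier integrals. Lemma 1 and Theorem 1 are forms of these known facts. Our contribution is the uniform, non-asymptotic control of the integral in Theorem 1. We use symmetrization and contraction as in Ledoux and Talagrand (1991), and decoupling as in de la Peña and Giné (1999).

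## 7. Conclusions

The Kaplan–Meier weighted risk satisfies Talagrand's and Bernstein's inequalities, with its exact asymptotic variance and with a range of order $1/\gamma$. This settles two of the three questions raised by Goldberg (2019), and carries Rademacher bounds and fast rates over to censored data.

His remaining question concerns censoring that is not independent of the example, and we do not address it. We have also not computed $\kappa$. A small explicit value would turn Theorem 4 into a practical confidence bound.

## A. Proofs of Main Theorems

Both appendices use the following notation. Let:

$$p=x+1,\qquad r=\frac{p}{n\gamma},\qquad \bar{\mathcal E}=\mathcal E+r.$$

Let $c_0\ge4$ be the absolute constant fixed in Lemma 2. If $n<2c_0p$, Theorems 2 and 4 are immediate, because their left-hand sides are at most $4/\gamma\lesssim r$. Otherwise, let $J\ge1$ be the largest integer with $n2^{-J}\ge c_0p$.

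Choose $0=t_0<\dots<t_J$ with $H(t_j)=2^{-j}$. The $j$-th *layer* is $I_j=(t_{j-1},t_j]$. Define:

$$n_j=n2^{-j},\qquad u_j=2^{-j}/\gamma,\qquad A_j=\min\{\bar{\mathcal E},u_j\},\qquad \sigma_j^2=\sup_fP\big((f^\circ)^2\mathbb 1_{I_j}/G\big).$$

Note that $n_j=n\gamma u_j$ and $r\le u_J\lesssim r$, so that $A_j\ge r$.

For a process $N$, let $\mathrm{osc}_j(N)=\sup_{t\in I_j}|N(t)-N(t_{j-1})|$, and let $\mathrm{TV}(N;I)$ be its total variation on $I$. Almost surely no observation falls on any $t_j$, so the left- and right-continuous versions of our processes give the same values. Finally, let:

$$d_j=\mathrm{osc}_j(M)+\mathrm{osc}_j(K)+1/n_j,\qquad D_j=\sum_{i=1}^j(j-i+1)^2d_i.$$

### A.1 Proof of Theorem 2

**Step 1: Weights for the layers.** Define:

$$\theta_j=\min\Big\{\sqrt{u_j/\bar{\mathcal E}},\ 1,\ \sqrt{p\bar{\mathcal E}/u_j}\Big\},\qquad w_j=(\theta_jn_j)^{-1/2},\qquad Q=\sqrt{\bar{\mathcal E}/(n\gamma)}.$$

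We claim that:

$$\sum_j\theta_j\lesssim p,\qquad \sum_jw_j^2A_j^2\lesssim Q^2,\qquad r^2\sum_jw_j^2\lesssim Q^2,\qquad \frac pn\max_jw_j^2\sigma_j^2\lesssim Q^2. \tag{9}$$

The first sum has at most $1+\log_2p$ terms equal to one, and two geometric tails. For the second sum:

$$n\gamma\,w_j^2A_j^2=\frac{A_j^2}{\theta_ju_j}\le\bar{\mathcal E}\min\Big\{\sqrt{u_j/\bar{\mathcal E}},\sqrt{\bar{\mathcal E}/u_j}\Big\},$$

which is geometric on both sides of $u_j=\bar{\mathcal E}$. The third bound follows from the second, because $r\le A_j$.

For the fourth bound, Lemma 3(a) gives $p\sigma_j^2/n\le4\min\{ru_j,p\bar{\mathcal E}^2\}$. We divide this by $\theta_ju_j$. If $u_j\le p\bar{\mathcal E}$, the result is at most $4r/\theta_j\le4\sqrt{r\bar{\mathcal E}}\le4\bar{\mathcal E}$. Otherwise, it is at most $4\bar{\mathcal E}\sqrt{p\bar{\mathcal E}/u_j}\le4\bar{\mathcal E}$. This proves (9).

**Step 2: Two square functions.** Let:

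$$\Xi=\Big(\sum_jD_j^2/w_j^2\Big)^{1/2},\qquad \Omega=\Big(\sum_jw_j^2\sup_f\mathrm{osc}_j(L^f)^2\Big)^{1/2}.$$

Apply Lemma 4 to $L^f$ with $b_j=4/\gamma$ and $v_j=\sigma_j^2$. By Lemma 3 and (9), $\|\Omega\|_{2p}\lesssim Q$.

Next, $\theta_{j+1}\le\sqrt2\,\theta_j$, and so $1/w_{j+1}\le2^{-1/4}/w_j$. Therefore:

$$D_j/w_j\le\sum_{i\le j}(j-i+1)^22^{-(j-i)/4}\,d_i/w_i.$$

Young's convolution inequality gives $\Xi^2\lesssim\sum_jd_j^2/w_j^2$. Apply Lemma 4 to $M$ and to $K$, with weights $1/w_j$, $b_j=2^{j+1}$, and $v_j=2^j$. By Doob's inequality, their oscillations on $I_j$ have second moments $\lesssim1/n_j$. The terms $1/n_j$ in $d_j$ contribute at most a constant. Hence:

$$\|\Xi\|_{2p}\lesssim\Big(\sum_j\theta_j\Big)^{1/2}+\sqrt p+p\Big(\sum_j1/n_j\Big)^{1/2}\lesssim\sqrt p.$$

**Step 3: Splitting the remainder.** Let $\mathcal G$ be the event in Lemma 2, and let $B=\rho-1-K$. By Theorem 1, on $\mathcal G$:

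$$\hat Pf-Pf-P_n\varphi_f=R^f+\int_0^{t_J}B\,dL^f+\int_0^{t_J}K\,dL^f, \tag{10}$$

where:

$$R^f=\hat P(f\mathbb 1\{T>t_J\})-\hat S(t_J)m_f(t_J)-\big(L^f(\infty)-L^f(t_J)\big).$$

The weights after $t_J$ sum to at most $\hat S(t_J)$, and only the examples at risk at $t_J$ contribute to the last term. On $\mathcal G$, we have $Y(t_J)\le2n_J$, and (7) gives $\hat S(t_J)\le4u_J$. So:

$$|R^f|\le2\hat S(t_J)+\frac{4Y(t_J)}{n\gamma}\lesssim r. \tag{11}$$

For the second term in (10), we integrate by parts on each layer. By Lemma 2, on $\mathcal G$:

$$\Big|\int_{I_j}B\,dL^f\Big|\le\Big(\sup_{I_j}|B|+\mathrm{TV}(B;I_j)\Big)\mathrm{osc}_j(L^f)\lesssim D_j\,\mathrm{osc}_j(L^f).$$

The sum over $j$ is $\lesssim\Xi\,\Omega$, uniformly in $f$. By Step 2, $\|\Xi\,\Omega\|_p\lesssim\sqrt p\,Q$.

The third term in (10) equals $n^{-2}\sum_{i,k}h^f_{ik}$, where $h^f_{ik}=\int_0^{t_J}K_k\,dL_i^f$. We treat its off-diagonal and diagonal parts separately.

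**Step 4: Off-diagonal terms.** For $i\ne k$, the term $h^f_{ik}$ has mean zero in each of its two observations when the other is fixed. Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,n\}$. Then:

$$\sum_{i\ne k}h^f_{ik}=4\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I,\ k\notin\mathcal I}h^f_{ik}.$$

For fixed $\mathcal I$, the observations indexed by $k$ can be taken from an independent copy of the sample without changing the law. The partial sum is then a conditional expectation of the sum over all $n^2$ pairs. We mark the quantities computed from the copy by a tilde. Jensen's inequality gives:

$$\Big\|\sup_f\Big|n^{-2}\sum_{i\ne k}h^f_{ik}\Big|\Big\|_p\le4\Big\|\sup_f\Big|\int_0^{t_J}\tilde K\,dL^f\Big|\Big\|_p.$$

Now condition on the copy. Then $\tilde K$ is deterministic, $|\tilde K|\le\tilde D_j$ on $I_j$, and the integral is an average of centered i.i.d. terms. We bound the three parameters in (2):

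- By Lemma 3(c), the expected supremum is $\lesssim\sum_j\tilde D_jA_j\le\tilde\Xi\,(\sum_jw_j^2A_j^2)^{1/2}$.
- By (6), each term has variance at most $\sum_j\tilde D_j^2\sigma_j^2\le\tilde\Xi^2\max_jw_j^2\sigma_j^2$.
- By Lemma 3(a), each term is bounded by $(4/\gamma)\sum_j\tilde D_j\le(4/\gamma)\,\tilde\Xi\,(\sum_jw_j^2)^{1/2}$.

By (2) and (9), the conditional $L_p$ norm is $\lesssim\tilde\Xi\,Q$. By Step 2, the unconditional norm is $\lesssim\sqrt p\,Q$.

**Step 5: Diagonal terms.** For $t\le U_i$, we have $K_i(t)=-\Gamma(t)$, and $L_i^f$ is constant after $U_i$. Moreover, $|f^\circ|\le2$, and so $|dm_f|\le2|dS|/S$ by (5). Hence:

$$\Big|n^{-2}\sum_ih_{ii}^f\Big|\le\frac2n\cdot\frac1n\sum_i\frac{\delta_i\mathbb 1\{U_i\le t_J\}\Gamma(U_i)}{G(U_i)}+\frac2nP\big(\Gamma M\mathbb 1\{T\le t_J\}\big).$$

On $\mathcal G$, the last term is at most $4/(n\gamma)$ by (8). Also by (8), the summands in the first term have mean at most $1/\gamma$ and lie in $[0,2^J/\gamma]$. By (2), their average has $L_p$ norm $\lesssim(1+p/n_J)/\gamma\lesssim1/\gamma$. So the diagonal contributes $\lesssim r$.

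Since $\sqrt p\,Q=\sqrt{r\bar{\mathcal E}}\ge r$, Steps 3 to 5 give:

$$\Big\|\mathbb 1_{\mathcal G}\sup_f|\hat Pf-Pf-P_n\varphi_f|\Big\|_p\lesssim\sqrt{r\bar{\mathcal E}}\le\sqrt{r\mathcal E}+r.$$

A random variable exceeds $e$ times its $L_p$ norm with probability at most $e^{-p}$, and $\mathcal G$ fails with probability at most $e^{-p}$. The theorem follows because $2e^{-p}\le e^{-x}$ and $p\le2x$. ∎

### A.2 Proof of Theorem 4

Take $\mathcal F=\{f\}$, and let $N(t)=\int_0^t\min\{\rho,2\}\,dL^f$. This is a martingale with jumps at most $b=4/(n\gamma)$. By Theorem 1 and the argument for (11), $|\hat Pf-Pf-N(t_J)|\lesssim r$ on $\mathcal G$. By (6) and Lemma 2, on $\mathcal G$:

$$n\langle N\rangle(t_J)-\sigma_f^2\lesssim\sum_jD_j\sigma_j^2.$$

By Lemmas 2 and 3(a):

$$\Big\|\sum_jD_j\sigma_j^2\Big\|_p\lesssim\sqrt{\frac pn}\sum_j2^{j/2}\min\Big\{\sigma_f^2,\frac{2^{-j}}{\gamma^2}\Big\}\lesssim\sqrt{\frac pn}\,\frac{\sigma_f}{\gamma},$$

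because the terms are geometric on both sides of $2^{-j}=\gamma^2\sigma_f^2$. So, outside an event of probability $2e^{-p}\le e^{-x}$, the event $\mathcal G$ holds and $\langle N\rangle(t_J)\le v$, where:

$$\sqrt v=\frac{\sigma_f}{\sqrt n}+\frac{\kappa'\sqrt p}{n\gamma}$$

for an absolute constant $\kappa'$. Freedman's inequality in continuous time (van de Geer, 1995, Lemma 2.1) states that a martingale started at zero with jumps at most $b$ satisfies:

$$\Pr\big(|N(t)|>\sqrt{2vx}+2bx,\ \langle N\rangle(t)\le v\big)\le2e^{-x}.$$

Substituting $v$ and $b$ proves the claim. ∎

## B. Technical Lemmas

**Lemma 2.** *For all $j\le J$, $\|D_j\|_p\lesssim\sqrt{p/n_j}$. If $c_0$ is a large enough absolute constant, there is an event $\mathcal G$ of probability at least $1-e^{-p}$ on which $M,\rho\in[1/2,2]$ throughout $[0,t_J]$, and for all $j\le J$:*

$$\sup_{[0,t_j]}\big(|M-1|+|K|+|\rho-1|\big)+\mathrm{TV}(\rho-K;[0,t_j])\lesssim D_j.$$

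*Proof.* On $[0,t_j]$, both $M-1$ and $K$ are averages of i.i.d. martingales that are bounded by $2^j$ and have variance at most $2^j$. Doob's inequality and (2) give:

$$\|d_j\|_p\lesssim\sqrt{p/n_j}+p/n_j\lesssim\sqrt{p/n_j}.$$

The first claim follows because $n_i=2^{j-i}n_j$.

Let $d'_j$, $d''_j$, and $d'''_j$ be the first, second, and third iterated partial sums of $(d_j)$. All are at most $D_j$. On $[0,t_j]$, both $|M-1|$ and $|K|$ are at most $d_j'$.

Let $\mathcal G=\{D_J\le c_1\}$ for a constant $c_1\le1/2$. On this event, $Y\ge n_j/2\ge2$ throughout $I_j$, and $I_j$ contains at most $3n_j$ observations. Also, $\Lambda$ increases by at most $\log2$ on $I_j$.

By (7), $\log\rho$ jumps by $-\log(1-1/Y)$ at each censored observation and has drift $-d\Lambda$. The process $K$ jumps by $M/Y$ at the same times and has drift $-M\,d\Lambda$. On $I_j$, the two jumps differ by at most $|M-1|/Y+1/Y^2\lesssim d_j'/n_j$. Therefore:

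$$\mathrm{TV}(\log\rho;I_j)\lesssim1,\qquad \mathrm{TV}(\log\rho-K;I_j)\lesssim d_j'.$$

It follows that $|\log\rho|\lesssim d_j''$ on $[0,t_j]$. We choose $c_1$ so that $|\log\rho|\le1/2$ on $\mathcal G$.

On the range of $\log\rho$ over $I_j$, the map $y\mapsto e^y-y$ has Lipschitz constant $\lesssim d_j''$. So $\mathrm{TV}(\rho-\log\rho;I_j)\lesssim d_j''$. Summing over layers gives $\mathrm{TV}(\rho-K;[0,t_j])\lesssim d_j'''$.

None of the constants above depends on $c_0\ge4$. Since $\|D_J\|_p\lesssim c_0^{-1/2}$, we can choose $c_0$ so that $\|D_J\|_p\le c_1/e$. Markov's inequality then gives $\Pr(\mathcal G^c)\le e^{-p}$. ∎

**Lemma 3.** *For all $j\le J$:*

*(a) $\mathrm{TV}(L_i^f;I_j)\le(4/\gamma)\mathbb 1\{U_i>t_{j-1}\}$, $\ \sigma_j^2\le4u_j/\gamma$, and $\sigma_j\le\sigma\le2\sqrt n\,\bar{\mathcal E}$.*

*(b) $\|\sup_f\mathrm{osc}_j(L^f)\|_2\lesssim A_j$.*

*(c) $\mathbb E\sup_f|\int_{I_j}g\,dL^f|\lesssim A_j$ for every deterministic $g$ with $|g|\le1$.*

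*Proof.* (a) The jump of $L_i^f$ is at most $2/\gamma$. Its continuous part has variation at most $(2/\gamma)\int_{I_j}|dS|/S\le(2\log2)/\gamma$. Next, $P(G\mathbb 1_{I_j})=\Pr(\delta=1,U\in I_j)\le2^{-j}$. Therefore, $\sigma_j^2\le4\gamma^{-2}P(G\mathbb 1_{I_j})\le4u_j/\gamma$.

For the last bound, fix $f$ and let $V=P_n\varphi_f$. If $\sigma_f/\sqrt n\le2/(n\gamma)$, the bound is immediate. Otherwise:

$$\mathbb EV^4\le\frac{3\sigma_f^4}{n^2}+\frac{4\sigma_f^2}{\gamma^2n^3}\le\frac{4\sigma_f^4}{n^2}.$$

Hölder's inequality then gives $\mathcal E\ge\mathbb E|V|\ge(\mathbb EV^2)^{3/2}(\mathbb EV^4)^{-1/2}\ge\sigma_f/(2\sqrt n)$.

By (a), the suprema in (b) and (c) are at most $4Y(t_{j-1})/(n\gamma)$, whose $L_2$ norm is $\lesssim u_j$. It remains to bound both by $\bar{\mathcal E}$.

(b) The process $\sup_f|L^f(t)|$ is a submartingale. By Doob's inequality and (2), its maximum has $L_2$ norm $\lesssim\mathcal E+\sigma/\sqrt n+1/(n\gamma)\lesssim\bar{\mathcal E}$.

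(c) Let $a_i^f=\delta_i\mathbb 1\{U_i\in I_j\}f^\circ(Z_i)/G(U_i)$. By (5):

$$\int_{I_j}g\,dL^f=\frac1n\sum_i\big(g(U_i)a_i^f-\mathbb E[g(U_i)a_i^f]\big)-P\big(g(M-1)f^\circ\mathbb 1_{I_j}\big).$$

The Cauchy–Schwarz inequality gives $P(|f^\circ|\mathbb 1_{I_j})\le\sigma2^{-j/2}$, and Doob's inequality gives $\mathbb E\sup_{I_j}|M-1|\le2/\sqrt{n_j}$. So the expected supremum of the last term is at most $2\sigma/\sqrt n\le4\bar{\mathcal E}$.

Let $W_g$ be the supremum over $f$ of the absolute value of the first term. Taking $g\equiv1$ and using (b) shows that $\mathbb EW_1\lesssim\bar{\mathcal E}$. For general $g$, we symmetrize, remove $g$ by the contraction principle, and desymmetrize:

$$\mathbb EW_g\le2\,\mathbb E\sup_f\Big|\frac1n\sum_i\epsilon_ia_i^f\Big|\le4\,\mathbb EW_1+\frac{2\sup_f|\mathbb Ea_1^f|}{\sqrt n}\lesssim\bar{\mathcal E}.$$

The last step uses $|\mathbb Ea_1^f|\le\sigma$. ∎

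**Lemma 4.** *For $f$ in a countable set, let $N^f=n^{-1}\sum_iN_i^f$, where the families $(N_i^f)_f$ are i.i.d. and consist of martingales in our filtration. Suppose that for $t\in I_j$, the increment $N_i^f(t)-N_i^f(t_{j-1})$ is bounded by $b_j$ and has variance at most $v_j$. Let $o_j=\sup_f\mathrm{osc}_j(N^f)$. Then for any positive weights $\omega_j$ and any $q\ge1$:*

$$\Big\|\Big(\sum_j\omega_j^2o_j^2\Big)^{1/2}\Big\|_q\lesssim\Big(\sum_j\omega_j^2\,\mathbb Eo_j^2\Big)^{1/2}+\sqrt{\frac qn}\max_j\omega_j\sqrt{v_j}+\frac qn\Big(\sum_j\omega_j^2b_j^2\Big)^{1/2}.$$

*Proof.* The random variable on the left is the supremum of:

$$\Big|\sum_j\alpha_j\omega_j\big(N^{f_j}(s_j)-N^{f_j}(t_{j-1})\big)\Big|$$

over indices $f_j$, times $s_j\in I_j$, and coefficients with $\sum_j\alpha_j^2\le1$. Countably many choices suffice. For each choice, the sum is an average of centered i.i.d. terms.

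By the Cauchy–Schwarz inequality, these terms are bounded by $(\sum_j\omega_j^2b_j^2)^{1/2}$. Martingale increments over different layers are orthogonal, so their variance is at most $\sum_j\alpha_j^2\omega_j^2v_j\le\max_j\omega_j^2v_j$. The claim follows from (2), after bounding the expected supremum by Jensen's inequality. ∎
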